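# Certified computation of the scatter halfspace depth and its median in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact computation of the scatter halfspace depth (sHD) of $n$ points in $\mathbb R^d$ inspects about $n^{d-1}$ directions, and its randomized approximations bound the depth only from above. For each fixed $\delta>0$ we give a deterministic algorithm, polynomial in both $n$ and $d$, that returns a lower bound valid for every dataset. If the data consist of a random sample and any number $m$ of arbitrary outliers, the bound is at least the depth with respect to the clean sample, minus $\delta n$. The sample may come from an unknown mixture of skewed or truncated elliptical distributions. We also compute a matrix that is as deep as the scatter halfspace median of the clean sample, up to $3\delta n$. The depth is thereby determined within $m/2+\delta n$, and we prove that the accuracy $m/2-\delta n$ is NP-hard to reach. The algorithms apply to the location halfspace depth as well.

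## 1 Introduction: Scatter halfspace depth in high dimensions

Let $\mathcal X$ be a dataset of points $x_1,\dots,x_n\in\mathbb R^d$. The location halfspace depth (Tukey, 1975) of $x\in\mathbb R^d$ is
$$\mathrm{HD}(x,\mathcal X)=\min_{\|u\|=1}\#\{i: u^\top x_i\le u^\top x\}.$$
Its counterpart for dispersion is due to Chen et al. (2018) and Paindaveine and Van Bever (2018). The scatter halfspace depth of a positive definite matrix $\Sigma$ with center $\mu$ can be written as
$$\mathrm{sHD}(\Sigma,\mu,\mathcal X)=\min_{u^\top\Sigma u=1}\min\Big\{\#\{i:|u^\top(x_i-\mu)|\le1\},\ \#\{i:|u^\top(x_i-\mu)|\ge1\}\Big\}.\tag{1}$$
The maximizers of these functions are the halfspace median and the scatter halfspace median. Both are minimax optimal under contamination, also when $d$ is large (Chen et al., 2018).

Large $d$ is where their computation fails. Liu et al. (2022) gave the first exact algorithm for (1). They cut the sphere into shells on which the two counts are constant, and examine of order $n^{d-1}$ directions. In their experiments, $256$ points in dimension five take about an hour. Exact algorithms for the location depth and its median have similar exponents (Chan, 2004; Dyckerhoff and Mozharovskyi, 2016), and the problem is NP-hard (Johnson and Preparata, 1978).

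The usual remedy, adopted also by Liu et al. (2022), is to minimize over randomly generated directions. This gives only an upper bound, so it cannot confirm that a matrix is deep. For the location depth, uniformly random directions are known to be needed in exponential numbers, even for normal data (Briend et al., 2023).

We show that both depths and both medians can be approximated in time polynomial in $n$ and $d$, for a nonparametric class of distributions and any proportion of outliers. The main tool is a decomposition theorem. Every dataset splits into boundedly many regular pieces and a remainder, and the remainder contains no sizable part of an elliptical sample. On the regular pieces, the shells can be replaced by cells whose number depends on neither $n$ nor $d$. One direction from each cell suffices.

The closest earlier results concern estimation. Polynomial-time robust estimators are known for normal distributions (Diakonikolas et al., 2016, 2018a), elliptical distributions (Novikov, 2025) and normal mixtures (Bakshi et al., 2022). They require a small proportion of outliers, and lose constant or larger factors in the error. For a large proportion of outliers, Ivkov and Kothari (2022) compute a list that contains a rough approximation of a normal covariance matrix. These results do not evaluate the depth, and they do not attain the maximum bias of the depth medians.

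Several of our ingredients come from this literature:

- Filtering of outliers by polynomials is due to Diakonikolas et al. (2016, 2018b). Klivans et al. (2025) use it under heavy contamination, with a given reference distribution.
- Alternating standardization with splits along quadratic forms follows Diakonikolas et al. (2023a).
- Decompositions into pieces in radial isotropic position appear in Diakonikolas et al. (2021b).
- Dimension reduction through Hermite coefficients follows Diakonikolas et al. (2021a). The polynomial approximation is in the style of Diakonikolas et al. (2010).

Section 2 states the results and Section 3 describes the algorithms. Section 4 discusses their accuracy and cost. The longer proofs are in the Appendix.

**Notations.** Datasets are multisets. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a polynomial $q$, $\|q\|_\gamma$ is its $L^2$ norm under the standard normal law. The Hermite tensors $\mathrm{He}_j(z)$ satisfy $\langle \mathrm{He}_j(z),e^{\otimes j}\rangle=\mathrm{He}_j(e^\top z)$ for unit $e$, and $\|\langle \mathrm{He}_j,A\rangle\|_\gamma^2=j!\|A\|_F^2$ for symmetric $A$. The letter $C$ denotes absolute constants. Running time counts exact operations on real numbers: arithmetic, comparisons, and real roots of univariate polynomials. Spectral decompositions thus have polynomial cost.

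## 2 Methodology and main results

We introduce our assumption in Section 2.1 and state the main theorems in Section 2.2. The decomposition behind them is given in Section 2.3, and its use is outlined in Section 2.4.

### 2.1 The assumption of domination by elliptical layers

**Definition 1.** An *elliptical layer* is the distribution of $a+\rho A\zeta$. Here $a\in\mathbb R^d$, the matrix $A$ is nonsingular, $\zeta$ is uniform on the sphere of radius $\sqrt d$, and $\rho\in[1,2]$ is a random variable independent of $\zeta$. A distribution $P$ belongs to $\mathcal P_d(k,\theta)$ if there are layers $E_1,\dots,E_k$ such that
$$P(S)\le E_1(S)+\dots+E_k(S)+\theta\quad\text{for all Borel sets }S.$$

An elliptical distribution belongs to $\mathcal P_d(k,\theta)$ if its radial variable lies in some interval $[t,2^kt]$, $t>0$, with probability at least $1-\theta$. The normal, the Cauchy and each Student distribution therefore qualify for every $\theta>0$, with $k$ independent of $d$.

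A mixture of $l$ members of $\mathcal P_d(k,\theta)$ lies in $\mathcal P_d(lk,\theta)$, whatever their centers and shapes. If $P\in\mathcal P_d(k,\theta)$ and $P'\le lP$, then $P'\in\mathcal P_d(lk,l\theta)$. This covers skew-normal and skew-$t$ distributions, and conditioning on an arbitrary set of probability at least $1/l$.

**Assumption.** The dataset $\mathcal X$ of $n$ points contains a *clean part* $\mathcal Y$. This part is a subset of a random sample of size at most $n$ from some $P\in\mathcal P_d(k,\delta/4)$. The subset and the other $m=n-\#\mathcal Y$ points may be chosen after seeing the sample.

The algorithms know $k$ and $\delta$. They do not know $P$, $\mathcal Y$ or $m$, and $m$ is unrestricted. We use repeatedly that
$$\mathrm{sHD}(\Sigma,\mu,\mathcal Y)\le \mathrm{sHD}(\Sigma,\mu,\mathcal X)\le \mathrm{sHD}(\Sigma,\mu,\mathcal Y)+\#(\mathcal X\setminus\mathcal Y)\tag{2}$$
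for any datasets $\mathcal Y\subseteq\mathcal X$, and likewise for HD.

### 2.2 Main theorems

**Theorem 1.** For each $k\ge1$ and $\delta\in(0,1)$ there are a constant $c$ and a deterministic algorithm that computes, from $\mathcal X$, $\Sigma$ and $\mu$, a number $L(\Sigma,\mu)$ in time $O((nd)^c)$ with the following properties.

1. For every dataset, $L(\Sigma,\mu)\le \mathrm{sHD}(\Sigma,\mu,\mathcal X)$.
2. If the Assumption holds and $n\ge(2d)^c$, then with probability at least $1-e^{-\sqrt n}$,
$$L(\Sigma,\mu)\ge \mathrm{sHD}(\Sigma,\mu,\mathcal Y)-\delta n\quad\text{for all }\Sigma\text{ and }\mu.$$

The same is true for HD.

The search for a median needs a crude bound on the scale of the clean data. It enters the running time only through its logarithm.

**Theorem 2.** Suppose that the event of Theorem 1(2) occurs. Let $\Delta\ge1$ be given such that at most $\delta n$ points of $\mathcal Y$ have norm above $\Delta$, and no closed slab of width $1/\Delta$ contains more than $\delta n$ of them. For any $\mu$, one can compute $\hat x$ and a positive definite $\hat\Sigma$ with
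$$\mathrm{HD}(\hat x,\mathcal X)\ge\max_x \mathrm{HD}(x,\mathcal Y)-3\delta n,\qquad \mathrm{sHD}(\hat\Sigma,\mu,\mathcal X)\ge\max_\Sigma \mathrm{sHD}(\Sigma,\mu,\mathcal Y)-3\delta n$$
in time polynomial in $n$, $d$ and $\log(\Delta+\|\mu\|)$.

For $m=0$ these theorems are polynomial-time approximation schemes for the depths and their medians. For general $m$, inequality (2) shows that $L(\Sigma,\mu)+m/2$ differs from $\mathrm{sHD}(\Sigma,\mu,\mathcal X)$ by at most $m/2+\delta n$. The term $m/2$ is optimal, even when $P$ and $m$ are known.

**Theorem 3.** Fix $\varepsilon\in(0,1/2)$, $\delta\in(0,1)$ and $c$. There is $a>0$ for which the following task is NP-hard under randomized reductions. The input consists of $n\ge(2d)^c$ points, of which $m=\lfloor\varepsilon n\rfloor$ are arbitrary and the others form a standard normal sample. The task is to approximate $\mathrm{sHD}(a^2I,0,\mathcal X)$ within $m/2-\delta n$, with probability at least $2/3$.

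Theorems 1 and 2 are proved in Sections 3.2 and 3.3, and Theorem 3 in Appendix C.

### 2.3 Frames, cells and tame sets

Put $D=d+1$ and $y_i=(1,x_i^\top)^\top\in\mathbb R^D$. Membership of $x_i$ in a halfspace is then a condition $v^\top y_i\ge0$ with $v\ne0$. A nonsingular $D\times D$ matrix $W$ is called a *frame*. In this frame, a point $x$ is represented by
$$z_W(x)=\sqrt D\,\frac{Wy}{\|Wy\|},\qquad y=(1,x^\top)^\top.$$
For the unit vector $e_v=W^{-\top}v/\|W^{-\top}v\|$, the numbers $v^\top y$ and $e_v^\top z_W(x)$ have the same sign.

**Definition 2.** A *cell system of accuracy $\tau$* for $T\subseteq\mathcal X$ consists of a frame $W$, an orthogonal projection $\Pi$, a radius $r$, a finite set $\mathcal N$ of unit vectors, and integers $N_e$, $e\in\mathcal N$. The *cell* of $e$ is $\{v\ne0:\|\Pi(e_v-e)\|\le r\}$. The cells must cover $\mathbb R^D\setminus\{0\}$, and every $v$ in the cell of $e$ must satisfy
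$$N_e-\tau n\le\#\{x_i\in T:v^\top y_i>0\}\le\#\{x_i\in T:v^\top y_i\ge0\}\le N_e+\tau n.$$

Randomness enters only through the next property.

**Definition 3.** Let $\ell\ge2$ and $\xi=D^{-2\ell}$. A subset $Y\subseteq\mathcal X$ is *$\ell$-tame* if there is a layer $E$ such that
$$\#(Y\cap S)\le n\,(E(S)+\xi)$$
for all sets $S=\{x:q(z_W(x))\in J\}$. Here $W$ is any frame, $q$ is any polynomial of degree at most $\ell$, and $J$ is an interval or the complement of an interval.

**Lemma 1.** Let the Assumption hold, and let $n\ge(2d)^c$ with $c=c(k,\delta,\ell)$ large enough. With probability at least $1-e^{-\sqrt n}$, the set $\mathcal Y$ is a union of $k$ sets that are $\ell$-tame and at most $\delta n/2$ further points.

The proof is in Appendix B. The decomposition theorem is deterministic.

**Theorem 4.** For each $\beta\in(0,1/2)$ there are constants $\ell$, $d_0$ and $c$ with the following property. Any dataset of $n$ points in dimension $d\ge d_0$ can be partitioned, in time $O((nd)^c)$, into at most $2/\beta$ *pieces* and a *remainder* so that

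1. each piece comes with a cell system of accuracy $\beta^2$ that has at most $c$ cells;
2. the remainder contains fewer than $\beta n$ points of every $\ell$-tame subset of $\mathcal X$.

Its proof occupies Section 3.1 and Appendix A.

### 2.4 The main algorithm: General description

**Main algorithm.**

- **(S1)** Apply Theorem 4 with $\beta=\delta/(2k+16)$. Let $\mathcal X^\circ$ be the union of the pieces.
- **(S2)** A slab is an intersection of two halfspaces. Loop through all ways of assigning a cell of every piece to each of the two. For each assignment, find one vector $u$ in (1) that realizes it, if there is any.
- **(S3)** Evaluate both counts in (1) on $\mathcal X^\circ$ at the vectors found. Let $N$ be the smallest value, and **return** $L=N-8\beta n$.

The number of vectors used in (S3) depends only on $k$ and $\delta$.

## 3 Computational algorithms

We use two known subroutines.

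**Frame scaling** (Dadush and Ramachandran, 2024, who derandomize Diakonikolas et al., 2023b). For a nonempty $T\subseteq\mathcal X$, a deterministic algorithm with polynomially many operations finds one of two objects. The first is a proper linear subspace containing more than $\#T/D$ of the vectors $y_i$, $x_i\in T$. The second is a frame $W$ in which the points $z_i=z_W(x_i)$ satisfy
$$\Big\|\frac1{\#T}\sum_{T}z_iz_i^\top-I\Big\|_F\le\frac12.\tag{3}$$

**Few quadratic constraints** (Grigoriev and Pasechnik, 2005, extending Barvinok, 1993). A system of $s$ equations of degree at most two in $t$ real variables can be solved, or found infeasible, in $(2t)^{O(s)}$ operations. Weak inequalities reduce to equations by adding squared slack variables.

### 3.1 Finding a piece

Put $\tau=\beta^2$. The constants $K_1,K_3\ge1$ and $\eta$ are chosen in Section A.2, then $\ell,h,r$ in Section A.3, and $d_0$ last. All depend only on $\beta$. We set
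$$K_2=24K_1/\beta+1,\qquad \kappa=\beta^2/(256K_2),\qquad \Lambda=24K_3^{\ell}/\beta.$$
We search a tree whose nodes are subsets of $\mathcal X$. The number $n$ always refers to the original dataset.

**Algorithm 1. Input:** a node $T$. The algorithm stops at the first step that rejects $T$, accepts $T$, or creates children.

**Step 0.** If $\#T<\beta n/2$, reject $T$.

**Step 1: Frame.** Run frame scaling. If it returns a subspace, create one child by deleting the points in that subspace. Otherwise continue with the points $z_i$ from (3).

**Step 2: Quadratic forms.** Maximize $n^{-1}\sum_Tg_i^2$, where $g_i=\langle H,z_iz_i^\top-I\rangle$, over symmetric $H$ with $\|H\|_F=1$. If the maximum exceeds $K_2$, let $b$ be a median of the $g_i$ and create three children (**C1**):
$$\{g_i>b\},\qquad\{g_i<b\},\qquad \mathrm{Filter}\big((g_i-b)^2,K_1\big).$$

**Step 3: Polynomials.** Maximize $n^{-1}\sum_Tq(z_i)^2$ over polynomials of degree at most $\ell$ with $\|q\|_\gamma=1$. If the maximum exceeds $\Lambda$, create the single child $\mathrm{Filter}(q(z_i)^2,K_3^\ell)$ (**C1**).

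**Step 4: Thin slabs.** For $j=1,\dots,\ell$, regard $M_j=n^{-1}\sum_T\mathrm{He}_j(z_i)$ as a $D\times D^{j-1}$ matrix. Let $\Pi$ project onto the span of the $h$ leading left singular vectors of each of these matrices. Choose a set $\mathcal N$ of unit vectors such that $\Pi\mathcal N$ is an $r$-net of the unit ball in the range of $\Pi$ (**C2**). If some $e\in\mathcal N$ has $\#\{x_i\in T:|e^\top z_i|\le\eta\}>\tau n/2$, fix one such $e$ and create two children:
$$\{|e^\top z_i|>\eta\},\qquad\{|e^\top z_i|<1/2\}.$$

**Step 5.** Accept $T$, with $N_e=\#\{x_i\in T:e^\top z_i>0\}$ for $e\in\mathcal N$.

Four comments complete the description.

#### C1: Steps 2 and 3: The filter

For $K\ge1$ let $\psi(t)=\min\{1,K^2/t^2\}+\xi$. Its integral over $[0,1/\xi]$ is at most $3K$. Suppose that scores $f_i\in[0,1/\xi]$ satisfy $n^{-1}\sum_Tf_i>24K/\beta$. Integrating their tail counts shows that for some $t>0$,
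$$\#\{x_i\in T:f_i\ge t\}>\frac8\beta\,n\,\psi(t).\tag{4}$$
Since $\psi$ is non-increasing, $t$ can be taken among the scores. The operation $\mathrm{Filter}(f_i,K)$ deletes the points counted in (4).

These conditions hold in both steps. In Step 2, the mean of the $g_i$ is at most $1/2$ in absolute value by (3). Hence $\sum_T(g_i-b)^2\ge\sum_Tg_i^2-n/4$. Also $(g_i-b)^2\le4D^2\le1/\xi$.

For Step 3, the tensor $\mathrm{He}_j(z)$ is a signed sum of products of copies of $z$ and $I$, with a number of terms that depends only on $j$. Thus, for a constant $C_\ell$,
$$q(z)^2\le C_\ell D^\ell\quad\text{if }\|z\|^2=D,\ \deg q\le\ell,\ \|q\|_\gamma=1.\tag{5}$$
This is at most $1/\xi$ for $d\ge d_0$.

#### C2: The cost of one node

The maximizations in Steps 2 and 3 are eigenvalue problems of size $D^{O(\ell)}$. The rank of $\Pi$ is at most $h\ell$, and we take $d_0\ge h\ell$. Each point of a net in the range of $\Pi$ can then be completed to a unit vector by adding an orthogonal component. The size of $\mathcal N$ is bounded in terms of $\beta$.

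#### C3: The size of the tree

Every child is a proper subset of its parent. Call a child *minor* if it comes from Step 1 or from a filter, and *major* otherwise. We claim that a major child omits at least $\kappa n$ points of its parent.

In Step 2 it omits at least $\#T/2\ge\beta n/4$ points. The first child of Step 4 omits more than $\tau n/2$. For the second, put $F_i=(e^\top z_i)^2$. By (3), $\sum_TF_i\ge\#T/2$, so the terms with $F_i\ge1/4$ sum to at least $\beta n/8$. Step 2 was passed, so taking $H=ee^\top$ gives $\sum_TF_i^2\le4K_2n$. By the Cauchy–Schwarz inequality, at least $\kappa n$ points have $F_i\ge1/4$.

A path from the root therefore has at most $n$ moves, of which at most $1/\kappa$ are major. A node has at most one minor child and two major children. The tree thus has at most $(n+1)(2n+1)^{1/\kappa}$ nodes.

#### C4: From one piece to the partition

Explore the tree with root $\mathcal X$. If some node is accepted, remove it from the dataset as a piece, and start again with the remaining points as the root. Stop when a tree has no accepted node. Each piece has at least $\beta n/2$ points, so there are at most $2/\beta$ pieces, and the total time is polynomial. Appendix A verifies properties 1 and 2 of Theorem 4.

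### 3.2 Computing the depth

*Proof of Theorem 1.* Let $\beta=\delta/(2k+16)$, and suppose first that $d\ge d_0$. For $u^\top\Sigma u=1$, define nonzero vectors $v^\pm$, affine in $u$, by
$$(v^\pm)^\top y=1\pm u^\top(x-\mu),\qquad y=(1,x^\top)^\top.$$
Write $n^\circ=\#\mathcal X^\circ$. On $\mathcal X^\circ$, the two counts in (1) equal
$$\sum_\pm\#\{(v^\pm)^\top y_i\ge0\}-n^\circ\qquad\text{and}\qquad 2n^\circ-\sum_\pm\#\{(v^\pm)^\top y_i>0\}.\tag{6}$$

A vector $v\neq0$ lies in the cell of $e$ exactly when some $\lambda$ satisfies
$$\lambda\ge0,\qquad\lambda^2=\|W^{-\top}v\|^2,\qquad\|\Pi(W^{-\top}v-\lambda e)\|^2\le r^2\lambda^2.$$
Each assignment in (S2), together with $u^\top\Sigma u=1$, is therefore a system of at most $1+12/\beta$ quadratic constraints. It can be solved in polynomial time, and there are boundedly many assignments.

A minimizer of (1) for $\mathcal X^\circ$ realizes some assignment. By Definition 2 and (6), its counts differ from those of the vector found for this assignment by at most $2\cdot(2/\beta)\cdot2\beta^2n=8\beta n$. Hence
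$$\mathrm{sHD}(\Sigma,\mu,\mathcal X^\circ)\le N\le \mathrm{sHD}(\Sigma,\mu,\mathcal X^\circ)+8\beta n.\tag{7}$$
Together with (2), this proves the first claim.

On the event of Lemma 1, Theorem 4 gives $\#(\mathcal Y\setminus\mathcal X^\circ)\le(k\beta+\delta/2)n$. By (2) and the choice of $\beta$,
$$\mathrm{sHD}(\Sigma,\mu,\mathcal X^\circ)-8\beta n\ge \mathrm{sHD}(\Sigma,\mu,\mathcal Y)-\delta n\quad\text{for all }\Sigma,\mu.\tag{8}$$
This proves the second claim. For HD we use the single vector $v=(u^\top x,-u^\top)^\top$ with $\|u\|=1$.

If $d<d_0$, put $\mathcal X^\circ=\mathcal X$ and minimize (1) exactly. It suffices to find a point of $\{u^\top\Sigma u=1\}$ for every realizable sign pattern of the $2n$ functions $1\pm u^\top(x_i-\mu)$. This takes $n^{O(d_0)}$ operations (Basu et al., 2006, Chapter 13), and HD is handled in the same way. Then (7) and (8) hold trivially. ∎

### 3.3 Computing the medians

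*Proof of Theorem 2.* Let $\Sigma^*$ maximize $\mathrm{sHD}(\cdot,\mu,\mathcal Y)$, with value $s^*$. We may assume $s^*>\delta n$. The closed complement of every slab of $\Sigma^*$ then contains a point of norm at most $\Delta$. Hence $\|\Sigma^*\|\le(\Delta+\|\mu\|)^2$.

Let $\mathcal B$ be the Frobenius ball of radius $1/(4\Delta^2)$ around $\Sigma^*+I/(2\Delta^2)$ in the space of symmetric matrices. Passing from $\Sigma^*$ to $\Sigma\in\mathcal B$ widens each slab by at most $1/\Delta$ on either side. Thus $\mathrm{sHD}(\Sigma,\mu,\mathcal Y)\ge s^*-2\delta n$ on $\mathcal B$.

Run the ellipsoid method, starting from the ball of radius $3d(\Delta+\|\mu\|)^2$ around $I$, which contains $\mathcal B$. Let $\Sigma_t$ be the current center.

- If $\Sigma_t$ is not positive definite, cut along an eigenvector with a non-positive eigenvalue. This discards no positive definite matrix.
- Otherwise run (S2) and (S3) at $\Sigma_t$, obtaining a count $N_t$ and a vector $u$ that attains it. If $N_t$ counts the slab, discard $\{\Sigma:u^\top\Sigma u<1\}$. If it counts the complement, discard $\{\Sigma:u^\top\Sigma u>1\}$.

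In the second case, every discarded positive definite matrix has depth at most $N_t$ in $\mathcal X^\circ$. After $O(d^4\log(2d(\Delta+\|\mu\|)))$ iterations, the ellipsoid has smaller volume than $\mathcal B$. Some $\Sigma\in\mathcal B$ was therefore discarded, at a step $t$ of the second kind. By (8),
$$L(\Sigma_t,\mu)=N_t-8\beta n\ge s^*-3\delta n.$$
Return the center with the largest value of $L$, and apply Theorem 1(1).

For HD, a maximizer of depth above $\delta n$ has norm at most $\Delta$. On the ball of radius $1/\Delta$ around it, the depth in $\mathcal Y$ drops by at most $\delta n$. The same argument applies, with cuts that discard $\{x:u^\top x<u^\top x_t\}$ at the current center $x_t$. ∎

## 4 Accuracy and cost

### 4.1 Robustness of the computed medians

Theorem 2 transfers the robustness of the exact medians to the computed ones. We state this for the normal model, with $\Phi$ the standard normal distribution function.

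**Corollary 1.** Let $\mathcal Y$ be a random sample from $N(\mu,\Sigma_0)$ and put $\varepsilon=m/n$. Suppose that $\alpha=\varepsilon/(1-\varepsilon)+7\delta<1/2$ and $n\ge(2d)^{c(\delta)}$. With probability at least $1-2e^{-\sqrt n}$, the outputs of Theorem 2 satisfy, for all $u\neq0$,
$$\|\Sigma_0^{-1/2}(\hat x-\mu)\|\le\Phi^{-1}\big(\tfrac12+\alpha\big),\qquad \Phi^{-1}\big(\tfrac34-\tfrac\alpha2\big)\le\sqrt{\frac{u^\top\hat\Sigma u}{u^\top\Sigma_0u}}\le\Phi^{-1}\big(\tfrac34+\tfrac\alpha2\big).$$

*Proof.* By the Vapnik–Chervonenkis (VC) inequality, with probability at least $1-e^{-\sqrt n}$ the frequencies of all slabs and halfspaces in $\mathcal Y$ are within $\delta$ of their probabilities. The matrix $\Phi^{-1}(3/4)^2\Sigma_0$ then has depth at least $(n-m)(1/2-\delta)$ in $\mathcal Y$. By Theorem 2 and (2), the depth of $\hat\Sigma$ in $\mathcal Y$ is smaller by at most $m+3\delta n$. As $\varepsilon<1/3$, each slab of $\hat\Sigma$ and its complement have probability at least $1/2-\alpha$. This is the second claim. The first follows in the same way. ∎

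At $\delta=0$, these bounds are the expressions that give the maximum bias of the exact halfspace median (Chen and Tyler, 2002) and of the exact scatter halfspace median (Adrover and Ruiz, 2025). They are informative for every $\varepsilon$ below the breakdown point $1/3$, once $\delta$ is small enough.

### 4.2 Speed

The constants in our proofs are very large, and we have not implemented the algorithms or analyzed rounding errors. Some dependence of the exponent on $\delta$ is to be expected. Indeed, let $x$ be standard normal and let $s=\pm1$ be an arbitrary label. The law of $sx$ is at most twice the normal law. A direction that nearly attains the depth of the origin gives a nearly optimal linear classifier through the origin. Agnostic learning of halfspaces under the normal law has statistical query complexity $d^{\Omega(1/\delta^2)}$ (Diakonikolas et al., 2021c).

## A Proof of Theorem 4

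Section A.1 describes a layer in an arbitrary frame. Section A.2 shows that a tree has an accepted node whenever its root contains $\beta n$ points of a tame set. Section A.3 shows that every accepted node has a cell system. With Comment C4, this proves the theorem.

### A.1 Layers in a frame

Let $x=a+\rho A\zeta$ follow a layer, and put $w=(1/\rho,\zeta^\top)^\top$. Then $(1,x^\top)^\top$ is $\rho$ times a nonsingular linear image of $w$. In any frame we therefore have
$$z=z_W(x)=Bw/\omega,\qquad\omega=\|Bw\|/\sqrt D,$$
for a nonsingular matrix $B$, which we scale so that $\|B\|_F^2=D$.

**Lemma 2.** Let $d\ge4$ and $L\ge1$.

(a) For a unit vector $e$, $\sigma=\|B^\top e\|$ and $t\in(0,1]$,
$$\mathbb P(|e^\top z|\le t\sigma)+\mathbb P(|e^\top z|\ge\sigma/t)\le C\sqrt t.$$

(b) If $\|B\|\le L$ and $H$ is symmetric with $\|H\|_F=1$, then $\mathbb E\langle H,zz^\top-BB^\top\rangle^4\le CL^8$.

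(c) If $\|BB^\top-I\|_F\le L$ and $d\ge d_0(L,\ell)$, then $\mathbb E\,q(z)^4\le(CL)^{2\ell}$ for every $q$ of degree at most $\ell$ with $\|q\|_\gamma=1$.

*Proof.* (a) Every unit vector $v=(v_0,v')$ satisfies
$$\mathbb E(v^\top w)^2\le1,\qquad\mathbb P(|v^\top w|\le t)\le Ct.\tag{9}$$
Indeed, $v^\top w$ has the law of $v_0/\rho+\|v'\|\zeta_1$. The coordinate $\zeta_1$ has unit variance and a symmetric unimodal density bounded by $C$. This gives the first bound, and the second when $\|v'\|\ge1/2$. Otherwise $|v_0|/\rho\ge0.4$. By unimodality, the density of $\|v'\|\zeta_1$ is at most $5$ outside $[-0.2,0.2]$. The second bound follows for $t\le0.2$, and it is trivial for larger $t$.

The variable $\omega^2$ is a convex combination of squares $(v_j^\top w)^2$ with unit $v_j$. Hence $\mathbb P(\omega\ge t^{-1/2})\le t$. If $\omega^2\le t$, then squares of total weight at least $1/2$ are at most $2t$. By (9) and Markov's inequality, $\mathbb P(\omega\le\sqrt t)\le C\sqrt t$. Since $e^\top z=\sigma\,v^\top w/\omega$ for a unit vector $v$, these bounds and (9) give (a).

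(b) For symmetric $G$ and $p\ge2$,
$$\|w^\top Gw-\operatorname{tr}G\|_{L^p}\le C_p\|G\|_F.\tag{10}$$
To see this, separate the first coordinate of $w$, which is at most one. What remains is a linear and a centered quadratic form in $\zeta$. The latter may be taken traceless, as $\|\zeta\|^2=d$. A standard normal vector is $\zeta$ times an independent radius. By Jensen's inequality, the moments of both forms are bounded by constant multiples of their normal counterparts. This gives (10).

Now put $G=B^\top HB-D^{-1}\langle H,BB^\top\rangle B^\top B$, so that
$$\langle H,zz^\top-BB^\top\rangle=w^\top Gw/\omega^2.$$
We have $\operatorname{tr}G=0$, and $\|G\|_F\le2L^2$ because $\|B^\top B\|_F^2\le L^2D$. By (10), the event $\omega^2\ge1/2$ contributes at most $CL^8$ to the fourth moment. Applying (10) to $B^\top B$ with $p=8$ gives $\mathbb P(\omega^2<1/2)\le CL^8D^{-4}$. The variable in question never exceeds $2D$ in absolute value, so (b) follows.

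(c) Let $\varphi(t)$ be the expectation of $q^4$ under $N(0,I+t(BB^\top-I))$, $t\in[0,1]$. By Wick's formula, $\varphi$ is a polynomial of degree at most $2\ell$. Let $\lambda_j$ be the eigenvalues of $BB^\top-I$. For $t\le1/(2L)$, the density of this law with respect to $N(0,I)$ has second moment
$$\prod_j(1-t^2\lambda_j^2)^{-1/2}\le2.$$
The Cauchy–Schwarz inequality and Gaussian hypercontractivity give $0\le\varphi(t)\le\sqrt2\cdot7^{2\ell}$ for these $t$. Recall Chebyshev's bound: a polynomial of degree at most $j$ that is bounded by one on $[-1,1]$ is bounded by $|2t|^j$ for $|t|\ge1$. After rescaling the interval, it yields
$$\mathbb E\,q(B\gamma)^4=\varphi(1)\le(CL)^{2\ell},\qquad\gamma\sim N(0,I).$$

Write $\gamma=(s_1,(1+s_2/\sqrt d)\zeta^\top)^\top$. The pair $s=(s_1,s_2)$ is independent of $\zeta$, with $s_1$ standard normal and $s_2\sim\chi_d-\sqrt d$. Its density is bounded below by an absolute constant on $Q=[-2,2]\times[-1,1]$. For fixed $\zeta$, the function $q(B\gamma)^4$ is a non-negative polynomial in $s$ of degree at most $4\ell$. By Markov's inequality for derivatives of polynomials, its maximum on $Q$ is at most $C\ell^4$ times its integral over $Q$. Therefore
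$$\mathbb E\max_{s\in Q}q(B\gamma)^4\le(CL)^{2\ell}.$$

If $|\omega^2-1|\le D^{-1/2}$, then $w/\omega$ has the form of $\gamma$ with $s\in Q$. So the last display bounds the contribution of this event to $\mathbb E\,q(z)^4$. Finally,
$$D(\omega^2-1)=w^\top(B^\top B-I)w+\rho^{-2}-1,$$
where $B^\top B-I$ is traceless with Frobenius norm at most $L$. By (10) with $p=4\ell+2$, the complementary event has probability at most $C_{L,\ell}D^{-2\ell-1}$. By (5), it contributes at most one for large $d$. ∎

### A.2 The search does not miss a tame set

**Lemma 3.** There are $K_1$, $K_3$ and $\eta$, depending only on $\beta$, such that the following holds for every $\ell\ge2$ and all sufficiently large $d$. If the root contains at least $\beta n$ points of an $\ell$-tame set $Y$, then the tree has an accepted node.

*Proof.* We construct a path from the root. There are four kinds of moves: those of Step 1, filters, major moves of Step 2, and moves of Step 4. We show that each kind loses at most $\beta n/8$ points of $Y$ in total. By induction, every node $T$ on the path has
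$$\#(T\cap Y)\ge\beta n/2.\tag{11}$$
The path is then never rejected in Step 0, so it must end at an accepted node.

Probabilities below refer to the layer of $Y$, and $B$ is its matrix in the current frame. Taking $d$ large makes $\xi$ and $D\xi$ as small as needed.

*Step 1.* A hyperplane has probability zero, so it contains at most $\xi n$ points of $Y$. Each such move shrinks the node by a factor of at most $1-1/D$. There are thus at most $D\log(2/\beta)+1$ of them, and they lose at most $\beta n/8$ points.

*Filters.* We will pass to $\mathrm{Filter}(f_i,K)$ only when the score function satisfies $\mathbb Ef^2\le K^2$. By Markov's inequality and tameness, at most $n\psi(t)$ points of $Y$ then have $f\ge t$. By (4), they make up at most a fraction $\beta/8$ of the deleted points. All filters together lose at most $\beta n/8$ points.

*Step 2.* We first bound $\|B\|$. Take a unit vector $e$ with $\|B^\top e\|=\|B\|$. By Lemma 2(a) and tameness, there is $t=t(\beta)>0$ such that at most $\beta n/4$ points of $Y$ have $|e^\top z_i|\le t\|B\|$. By (3) and (11),
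$$\frac{\beta n}4\,t^2\|B\|^2\le\sum_T(e^\top z_i)^2\le\frac{3n}2.$$
So $\|B\|\le L_1$ for a constant $L_1=L_1(\beta)$.

For symmetric $H$ with $\|H\|_F=1$, put $g=\langle H,zz^\top-I\rangle$ and $g_*=\langle H,BB^\top-I\rangle$. By Lemma 2(b), there is $L_2=L_2(\beta)\ge1$ with $\mathbb E(g-g_*)^4\le\beta^2L_2^4/64$. Tameness gives
$$\#\{x_i\in Y:|g_i-g_*|\ge L_2\}\le\beta^2n/32.\tag{12}$$
Set $K_1=4L_2^2$. If Step 2 creates children, we choose as follows.

- If $g_*\ge b+L_2$, pass to $\{g_i>b\}$.
- If $g_*\le b-L_2$, pass to $\{g_i<b\}$.
- Otherwise $\mathbb E(g-b)^4\le(2L_2)^4=K_1^2$, and we pass to the filter.

The first two moves lose only points counted in (12). By C3 they occur at most $4/\beta$ times, so they lose at most $\beta n/8$ points.

*Step 3.* Suppose that Step 2 is passed. If $BB^\top\ne I$, take $H=(BB^\top-I)/\|BB^\top-I\|_F$, so that $g_*=\|BB^\top-I\|_F$. By (11) and (12), at least $\beta n/4$ points of $T$ have $g_i\ge g_*-L_2$. Since $\sum_Tg_i^2\le K_2n$, we obtain
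$$\|BB^\top-I\|_F\le L_3:=L_2+\sqrt{4K_2/\beta}.$$
Set $K_3=CL_3$, with $C\ge1$ from Lemma 2(c). Then $\mathbb E\,q(z)^4\le K_3^{2\ell}$, so the filter of Step 3 meets the requirement above.

*Step 4.* Suppose that children are created for $e$, and let $\sigma=\|B^\top e\|$. If $\sigma\ge\sqrt\eta$, pass to the first child. Each lost point has $|e^\top z_i|\le\sqrt\eta\,\sigma$. If $\sigma<\sqrt\eta$, pass to the second child. Each lost point has $|e^\top z_i|\ge\sigma/(2\sqrt\eta)$.

For $\eta\le1/4$, Lemma 2(a) bounds the loss by $(C\eta^{1/4}+\xi)n$ in both cases. Choose $\eta$ with $C\eta^{1/4}\le\kappa\beta/16$, and take $d$ so large that $\xi\le\kappa\beta/16$. By C3 there are at most $1/\kappa$ such moves, so they lose at most $\beta n/8$ points. ∎

### A.3 Accepted nodes have cell systems

This part holds for every dataset.

**Lemma 4.** There are $\ell$, $h$ and $r$, depending only on $\beta$, with the following property. Let $T$ reach Step 4, and let $\phi:\mathbb R\to[0,1]$ be $(1/\eta)$-Lipschitz. Then all unit vectors $e,e'$ with $\|\Pi(e-e')\|\le r$ satisfy
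$$\Big|\sum_T\phi(e^\top z_i)-\sum_T\phi(e'^\top z_i)\Big|\le\frac{\tau n}2.$$

*Proof.* Since Step 3 was passed,
$$n^{-1}\sum_Tq(z_i)^2\le\Lambda\|q\|_\gamma^2\quad\text{whenever }\deg q\le\ell.\tag{13}$$
Put $R=4\sqrt{K_3\ell}$. By Jackson's theorem, some polynomial $p$ of degree at most $\ell$ approximates $\phi$ on $[-R,R]$ within $CR/(\eta\ell)$. We take $\ell$ so large that this is at most one. Then $|p|\le2$ on $[-R,R]$, and Chebyshev's bound gives
$$|\phi(t)-p(t)|\le\frac{CR}{\eta\ell}+3\Big(\frac{2t}R\Big)^{2\ell}\quad\text{for all }t\in\mathbb R.$$
Apply (13) to $q(z)=(e^\top z)^\ell$, for which $\|q\|_\gamma^2\le(2\ell)^\ell$. For every unit vector $e$ we get
$$n^{-1}\sum_T|\phi-p|(e^\top z_i)\le\frac{C\sqrt{K_3}}{\eta\sqrt\ell}+\frac{72}{\beta}\,2^{-\ell}.\tag{14}$$
The constants $K_3$ and $\eta$ do not depend on $\ell$. We can therefore fix $\ell$ so that (14) is at most $\tau/8$.

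Expand $p=\sum_{j\le\ell}a_j\mathrm{He}_j$. As $|p|\le2$ on $[-R,R]$, all $|a_j|$ are at most some $A=A(\beta)$. We have
$$n^{-1}\sum_T\big(p(e^\top z_i)-p(e'^\top z_i)\big)=\sum_{j=1}^\ell a_j\langle M_j,e^{\otimes j}-e'^{\otimes j}\rangle.\tag{15}$$
The Cauchy–Schwarz inequality and (13), applied to $q=\langle \mathrm{He}_j,M_j\rangle$, give $\|M_j\|_F\le\sqrt{j!\Lambda}$. By the choice of $\Pi$, the matrix $(I-\Pi)M_j$ has operator norm at most $\|M_j\|_F/\sqrt h$.

Telescope $e^{\otimes j}-e'^{\otimes j}$ into $j$ terms, each with one factor $e-e'$. By the symmetry of $M_j$, this factor may be placed first. Splitting it into $\Pi(e-e')$ and $(I-\Pi)(e-e')$ bounds each term by $\|M_j\|_F(r+2/\sqrt h)$. Hence (15) is at most
$$A\ell^2\sqrt{\ell!\Lambda}\,\big(r+2/\sqrt h\big)$$
in absolute value. Choose $h$ and $r$ so that this is at most $\tau/4$. Adding (14) for $e$ and for $e'$ proves the lemma. ∎

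Now let $T$ be accepted. Its cells cover $\mathbb R^D\setminus\{0\}$ by the choice of $\mathcal N$. Let $v$ lie in the cell of $e$. Take $\phi$ equal to zero below $-\eta$, equal to one above $0$, and linear in between. Lemma 4 and the test in Step 4 give
$$\#\{x_i\in T:v^\top y_i\ge0\}\le\sum_T\phi(e_v^\top z_i)\le\sum_T\phi(e^\top z_i)+\frac{\tau n}2\le N_e+\tau n.$$
The function $\phi(\cdot-\eta)$ gives $\#\{x_i\in T:v^\top y_i>0\}\ge N_e-\tau n$ in the same way. This is property 1 of Theorem 4.

The tree rooted at the remainder has no accepted node, so Lemma 3 gives property 2. ∎

## B Proof of Lemma 1

Let $\nu=E_1+\dots+E_k$. The measure $P_0=(P-\nu)^+$ has mass at most $\delta/4$. The measure $P-P_0$ has a density $f\le1$ with respect to $\nu$. Put $P_j=fE_j$, so that $P_j\le E_j$ and $P=P_0+\dots+P_k$.

Label the sample points independently, so that a point falls in $S$ and gets label $j$ with probability $P_j(S)$. By Hoeffding's inequality, more than $\delta n/2$ points get label $0$ with probability at most $e^{-\delta^2n/8}$.

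The sets in Definition 3 have $O_\ell(D^\ell)$ real parameters. For a fixed point $x$ and an endpoint $t$ of $J$,
$$\|Wy\|^\ell\big(q(z_W(x))-t\big)=Q_1+Q_2\|Wy\|,$$
where $Q_1$ and $Q_2$ are polynomials of degree $O(\ell)$ in the parameters. The sign of this expression is determined by the signs of $Q_1$, $Q_2$ and $Q_1^2-Q_2^2\|Wy\|^2$. By Warren's bound on sign patterns (see Goldberg and Jerrum, 1995), these sets have VC dimension $V=O_\ell(D^\ell)$.

The sample has size at most $n$. By the VC inequality, the points with label $j\ge1$ violate the inequality of Definition 3, with $E=E_j$, with probability at most $8(n+1)^Ve^{-\xi^2n/32}$. For $n\ge(2d)^c$ with $c$ large, the $k+1$ failure probabilities sum to at most $e^{-\sqrt n}$. The inequality of Definition 3 passes to subsets, so the conclusion holds for every choice of $\mathcal Y$. ∎

## C Proof of Theorem 3

We use Theorem 1.1 of Bhattiprolu et al. (2025). Let $G$ be an integer $M\times d$ matrix of rank $d$, and let $s$ be a positive integer. For every constant $\Gamma>1$, it is NP-hard under randomized reductions to distinguish two cases:

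- (Yes) For some $u\ne0$, the vector $Gu$ has at most $s$ nonzero entries.
- (No) For every $u\ne0$, it has at least $\Gamma s$ nonzero entries.

We may assume $\Gamma s\le M$. Put $\vartheta=\delta/4$, and take $\Gamma\ge1/\vartheta$ with $e^{-\Gamma\vartheta/2}\le\vartheta$.

Draw $t=\lfloor\vartheta M/s\rfloor\ge\vartheta M/(2s)$ rows of $G$ independently and uniformly. Let $o$ be their linear combination with independent coefficients uniform on $\{1,\dots,\lceil1/\vartheta\rceil\}$. In the Yes case, some $u\neq0$ has $\mathbb P(u^\top o\ne0)\le\vartheta$. In the No case, every $u\ne0$ has
$$\mathbb P(u^\top o=0)\le e^{-\Gamma\vartheta/2}+\vartheta\le2\vartheta.$$
The first term bounds the probability that all drawn rows are orthogonal to $u$. If one of them is not, at most one value of its coefficient makes $u^\top o$ vanish.

Choose an integer $a$ such that $p=2(1-\Phi(a))$ satisfies $(1-\varepsilon)(1-2p)\ge\varepsilon$. Let $n\ge(2d)^c$ be a sufficiently large polynomial in $d$. Take $m$ independent copies of $o$, and let $U\ge1$ bound their entries in absolute value. A nonsingular integer $d\times d$ matrix with such entries has smallest singular value at least $(dU)^{1-d}$.

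The outliers are these copies multiplied by an integer larger than $a\sqrt d\,(dU)^{d-1}$. They have polynomial bit length. For a unit vector $u$, the outliers $x$ with $|u^\top x|\le a$ cannot span $\mathbb R^d$, so they lie in a hyperplane through the origin.

Add $n-m$ standard normal points. By the VC inequality, the following hold with probability at least $0.99$.

- For all unit $u$, the numbers of normal points with $|u^\top x|\ge a$ and with $|u^\top x|\le a$ are within $\vartheta n$ of $(n-m)p$ and $(n-m)(1-p)$, respectively.
- For every hyperplane through the origin, the fraction of outliers in it is within $\vartheta$ of its probability.

The first property is all we use about the normal points, and it also holds if they are rounded to polynomially many bits.

In the Yes case, some direction is orthogonal to all but $2\vartheta m$ outliers. Hence
$$\mathrm{sHD}(a^2I,0,\mathcal X)\le(n-m)p+2\vartheta n.$$
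In the No case, at least $(1-3\vartheta)m$ outliers lie outside every slab. Every slab also contains at least $(n-m)(1-p)-\vartheta n\ge(n-m)p+m-\vartheta n$ normal points. Hence
$$\mathrm{sHD}(a^2I,0,\mathcal X)\ge(n-m)p+m-3\vartheta n.$$
An approximation within $m/2-4\vartheta n$ falls below $(n-m)p+m/2$ in the first case and above it in the second. It thus decides the instance with probability above $0.65$, which repetition amplifies. ∎
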